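# How Many Exact Locations Break the Distance Barrier in Boundary Regression Designs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

CausalSmith [2026] shows that rules based on signed distances cannot estimate a boundary treatment-effect curve uniformly at a rate faster than $a_n=(\log n/n)^{1/4}$. This paper determines how much exact location data that lower bound withstands. Besides the distances, a rule receives $N$ exact locations. Of these, $m$ belong to a random subsample of the $n$ units, and the rest are independent draws without outcomes. Over the same law class, with known geometry, integer smoothness $q\ge2$ and a sufficiently large envelope, the minimax expected sup-loss has order
$$
\min\Big\{a_n,\; b+\frac{s}{\sqrt{\log(e+s/b)}}\Big\},\qquad b=a_n\Big(\frac{\log m}{m}\Big)^{\frac{q-1}{4q+4}},\quad s=\sqrt{\frac{\log n}{N}},
$$
uniformly over $3\le m\le n$ and $N\ge m$. The risk is therefore $o(a_n)$ exactly when $m\to\infty$ and $N\log m\gg\sqrt{n\log n}$. For $N=m$, the lower bound $a_n$ survives the disclosure of order $\sqrt{n/\log n}$ locations and no more. Over a polynomially long range of larger $m$, the uniform rate for the nonparametric curve is $m^{-1/2}$, with no logarithmic factor.

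## 1 Introduction

In a regression discontinuity design, effects are identified by comparing units on the two sides of a cutoff [Hahn et al., 2001]. With a geographic or bivariate score, the cutoff is a curve and the estimand is a function on that curve [Keele and Titiunik, 2015]. A common practice replaces each location by its signed distance to the point where the effect is estimated. One reason is that exact locations may be confidential or unavailable [Cattaneo et al., 2026a].

This reduction is costly. With all locations and regressions of smoothness $q$, the uniform rate is $(\log n/n)^{q/(2q+2)}$. With distances alone, CausalSmith [2026] proves a lower bound of order $a_n$ for every $q$. That bound concerns an analyst who sees no location at all. An analyst may, however, be able to geocode a validation subsample, or to obtain locations without outcomes from another source. This paper asks how far the lower bound extends to such an analyst.

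Theorem 1 gives a lower bound for every combination of $m\ge3$ geocoded outcomes and $N\ge m$ locations. It holds for $q\ge2$ and a large enough envelope, already with binary outcomes on one fixed rectangle. Theorem 2 matches it over the whole law class, including all logarithmic factors. Corollary 1 shows that two resources are needed to beat $a_n$. The number of geocoded outcomes must diverge, however slowly, and the number of locations must exceed $\sqrt{n\log n}/\log m$ in order.

Corollary 2 treats a pure validation sample, $N=m$. For $q=2$, and up to logarithms, the rate stays at $n^{-1/4}$ until $m=n^{1/2}$. It then equals $m^{-1/2}$ until $m=n^{3/5}$, and $n^{-1/4}m^{-1/12}$ thereafter. The geocoded units alone would need $m\gg n^{3/4}$ to beat $n^{-1/4}$.

Section 2 reviews earlier work, Section 3 defines the experiment, Section 4 states the results, and Section 5 discusses them. The appendices contain all proofs.

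## 2 Related Literature

Cattaneo et al. [2026a, Theorem 6] prove an $n^{-1/4}$ lower bound for rules based on unsigned distances. CausalSmith [2026] adds the logarithm and treats signed distances with known geometry. At the other extreme, the full-data rate is that of Stone [1982], and Cattaneo et al. [2026b] develop location-based estimators for boundary designs. I am not aware of an earlier minimax result between these two extremes.

| Question | Nearest result in CausalSmith [2026] | This paper, for $q\ge2$ |
|---|---|---|
| Lower bound $a_n$ | Theorem 3: no locations observed | Holds if $m=O(1)$ or $N\log m=O(\sqrt{n\log n})$ |
| Rates below $a_n$ | None | Matching bounds for all $m\ge3$, $N\ge m$ |
| Upper bound | Theorem 4: conditional on three analytic inputs | Unconditional, with a different estimator |

The rectangular geometry, the Bernoulli outcomes, and the idea of hiding a regression bump behind an angular density tilt of size $1/r$ come from CausalSmith [2026, Lemma 6]. In that family the density reveals the bump, so enough locations defeat it. The construction here adds a second tilt that is common to all hypotheses and is paired with a change of slope. The tilts are superpositions of dilates of one function with vanishing moments, as in Calderón's reproducing formula. The testing step is the standard $\chi^2$ mixture argument [Tsybakov, 2009, Chapter 2], applied to surrogate laws that need not belong to the class.

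The estimator is a difference estimator, in the tradition of two-phase sampling and validation data [Neyman, 1938; Robins et al., 1994; Chen et al., 2005]. Localized corrections of this kind appear in prediction-powered inference [Gu and Xia, 2024; Sui et al., 2026]. Risebrow and Berrett [2026] study unlabeled data in linear regression with missing covariates. Zhou and Yang [2025] show that, under covariate shift, two samples together can give a better rate than either alone. Delaigle et al. [2007] obtain root-$n$ rates with coarsened predictors, but their target is the regression on the coarsened predictor itself.

## 3 Setup: Signed Distances with Partial Geocoding

Fix an integer $p\ge1$ and put $q=p+1$. A unit has a location $X\in\mathbb R^2$ and potential outcomes $Y(0),Y(1)$. Its observed outcome is $Y=Y(t)$ when $X$ lies in the assignment region $\mathcal A_t$. Write $\mu_t(z)=\mathbb E[Y(t)\mid X=z]$ and $\mathcal B=\mathrm{bd}(\mathcal A_0)\cap\mathrm{bd}(\mathcal A_1)$. The target is $\tau_P=\mu_1-\mu_0$ on $\mathcal B$. The signed distance from $x\in\mathcal B$ is $D_x(z)=(2t-1)|z-x|$ for $z\in\mathcal A_t$, and $B(x,h)$ is the closed Euclidean disc.

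**Definition 1** (Law class). For $\nu\ge2$ and $L\ge4$, the class $\mathcal P_{12}(p,\nu,L)$ of CausalSmith [2026, Definition 22] imposes the following for $t=0,1$.

- **(C1)** The support $\mathcal X\subset[-L,L]^2$ is a square $[\underline x,\overline x]^2$. On it, $X$ has a continuous density $f$ with $L^{-1}\le f\le L$.
- **(C2)** The function $\mu_t$ is $C^{p+1}$ near $\mathcal X$. Among its partial derivatives of order at most $p$, the largest supremum plus the largest Lipschitz constant on $\mathcal X$ is at most $L$.
- **(C3)** The conditional variance of $Y(t)$ is continuous with values in $[L^{-1},L]$, and $\mathbb E[|Y(t)|^{2+\nu}\mid X]\le L$.
- **(C4)** The Borel sets $\mathcal A_0,\mathcal A_1$ partition $\mathcal X$, and $\mathcal B\subset\mathrm{int}\,\mathcal X$ is a compact rectifiable curve with length in $[L^{-1},L]$.
- **(C5)** For $x\in\mathcal B$ and $0<h\le L^{-1}$, the set $\mathcal A_t\cap B(x,h)$ has area at least $h^2/L$.
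- **(C6)** For the same $x$ and $h$, the integral of $f$ over $\{z\in\mathcal A_t:|z-x|=h\}$ is finite and positive. Every polynomial $\pi$ of degree at most $p$ with unit coefficient vector satisfies $h^{-2}\int_{\mathcal A_t\cap B(x,h)}\pi(D_x/h)^2f\ge L^{-1}$.

**Definition 2** (Data and risk). Let $0\le m\le n$ and $N\ge m$, and draw $n+N-m$ independent units from $P$. The data at $x\in\mathcal B$ are
$$
\mathcal D(x)=\Big((Y_i,D_x(X_i))_{i\le n},\ (X_i)_{i\le m},\ (X_i)_{n<i\le n+N-m}\Big).
$$
A rule sets $\hat\tau(x)$ equal to a Borel function of $\mathcal D(x)$. That function may depend on $x$ and on the geometry $(\mathcal X,\mathcal A_0,\mathcal A_1)$. With $\mathbb E^*$ denoting outer expectation,
$$
R(n,m,N)=\inf_{\hat\tau}\ \sup_{P\in\mathcal P_{12}(p,\nu,L)}\mathbb E_P^*\sup_{x\in\mathcal B}|\hat\tau(x)-\tau_P(x)|.
$$

Thus $R(n,0,0)$ is the signed-distance risk of CausalSmith [2026].

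**Definition 3** (Rate). For $3\le m\le n$ and $N\ge m$, put
$$
w=\Big(\frac{\log m}{m}\Big)^{1/(2q+2)},\qquad g=w^{q-1},\qquad b=a_n\sqrt g,\qquad s=\sqrt{\frac{\log n}{N}},
$$
$$
\psi(n,m,N)=\min\Big\{a_n,\ b+\frac{s}{\sqrt{\log(e+s/b)}}\Big\}.
$$

Here $w$ is the usual uniform bandwidth for $m$ geocoded outcomes, and $g$ is the accuracy with which they determine a gradient.

## 4 Main Results

**Theorem 1** (Lower bound). *For every integer $p\ge1$ there are constants $L_1$, $n_0$ and $c>0$, depending only on $p$, such that*
$$
R(n,m,N)\ge c\,\psi(n,m,N)
$$
*whenever $\nu\ge2$, $L\ge L_1$, $n\ge n_0$, $3\le m\le n$ and $N\ge m$. The bound already holds for binary outcomes on the fixed geometry $\mathcal X=[-3,3]^2$, $\mathcal A_1=[-1,1]\times[0,2]$.*

**Theorem 2** (Matching upper bound). *For every integer $p\ge1$, every $\nu\ge2$ and every $L\ge4$, there are constants $C$ and $n_0$, depending only on $(p,L)$, such that*
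$$
R(n,m,N)\le C\,\psi(n,m,N)
$$
*whenever $n\ge n_0$, $3\le m\le n$ and $N\ge m$. Moreover, $R(n,0,0)\le Ca_n$ for $n\ge n_0$.*

Both corollaries assume $p\ge1$, $\nu\ge2$ and $L\ge L_1$.

**Corollary 1** (When the barrier falls). *Along any sequences with $3\le m_n\le n$ and $N_n\ge m_n$,*
$$
\frac{R(n,m_n,N_n)}{a_n}\to0\quad\Longleftrightarrow\quad m_n\to\infty\ \text{ and }\ \frac{N_n\log m_n}{\sqrt{n\log n}}\to\infty .
$$

**Corollary 2** (Validation sample). *Put $m_1=(n/\log n)^{1/2}$ and $m_2=n^{(q+1)/(q+3)}(\log n)^{2/(q+3)}$. For large $n$, uniformly in $m$,*
$$
R(n,m,m)\asymp
\begin{cases}
a_n,&0\le m\le m_1,\\[2pt]
\Big(\dfrac{\log n}{m\log(e\,m_2/m)}\Big)^{1/2},&m_1\le m\le m_2,\\[8pt]
a_n(\log m/m)^{(q-1)/(4q+4)},&m_2\le m\le n.
\end{cases}
$$
*In particular, for each fixed $\delta>0$, $R(n,m,m)\asymp m^{-1/2}$ when $m_1\le m\le n^{(q+1)/(q+3)-\delta}$.*

The rate has a simple informal reading. A local mean of radius $h$ has uniform noise $a_n^2/h$. Its leading bias is the gradient times the offset of the local design centroid. Correcting that bias with an estimated gradient leaves an error $gh$. Accuracy $\varepsilon$ therefore permits the radii between $a_n^2/\varepsilon$ and $\varepsilon/g$.

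The $N$ locations determine the centroid with uniform error $h\sqrt{\log n/(Nh^2)}=s$, which does not depend on $h$. Averaging over the permitted scales divides this error by the square root of $\log(\varepsilon^2/b^2)$. When the range of scales is polynomially long, this gain cancels the logarithmic cost of the supremum.

## 5 Discussion and Extensions

The two kinds of location data serve different purposes. Locations reveal which direction the nearby observations come from, and geocoded outcomes reveal how much that direction matters. No number of locations removes the term $b$. Indeed, running the proof of Theorem 1 with $\varepsilon=b$ makes all hypotheses share one density, so the lower bound $cb$ holds even if the rule is given $f$.

The lower-bound construction alters the observed law only inside $\mathcal A_1$. Taking $\mathcal A_1$ as the support, and replacing $1/36$ by $1/4$ in Appendix A, gives the same lower bound for unsigned distances and the regression function on the boundary of a square.

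**Open questions.** The geocoded units here form a random subsample. Selecting them by their distance to the boundary is a different experiment, which these theorems do not cover. The estimator uses $q$ and $L$, and adaptation, exact constants and confidence bands are not addressed.

# Appendices

## A Calibration and the Hard Family

**Lemma 1** (Calibration). *Let $\varepsilon$ be the largest $u\in[b,a_n]$ with $u^2\log(u^2/b^2)\le s^2$. Put $h_0=a_n^2/\varepsilon$ and $h_1=\varepsilon/g$. Then:*

1. *$\varepsilon\asymp\psi(n,m,N)$, with absolute constants;*
2. *$n^{-1/2}\le\varepsilon\le a_n\le h_0\le h_1$;*
3. *$\varepsilon^2\log(h_1/h_0)\le s^2$, with equality if $\varepsilon<a_n$;*
4. *$\varepsilon\le3w^q$, $\ \varepsilon^{1/q}\le2w$, and $h_1\le3\min\{w,\varepsilon^{1/q}\}$.*

*Proof.* Let $y\ge1$ solve $y\log y=v$, where $v=s^2/b^2$. Then $\varepsilon=\min\{a_n,b\sqrt y\}$. The ratio of $y$ to $1+v/\log(e+v)$ is continuous and positive on $[0,\infty)$ and tends to one. This gives (1).

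Since $\log t/t$ decreases for $t\ge3$, we have $a_n^2\le w^{q+1}$. Hence $n^{-1/2}\le a_n^{2q/(q+1)}\le b\le w^q$. Together with $h_1/h_0=\varepsilon^2/b^2$, this gives (2) and (3).

For (4), suppose first that $m\ge n^{1/4}$. Then $s^2\le4w^{2q+2}$, and $y\log y\ge y-1$ yields $\varepsilon^2\le b^2+s^2\le5w^{2q}$. If instead $m<n^{1/4}$, then $\varepsilon\le a_n\le n^{-1/8}\le m^{-1/2}\le w^q$. The other claims follow from $q\ge2$ and $h_1=\varepsilon w^{1-q}=\varepsilon^{1/q}(\varepsilon/w^q)^{(q-1)/q}$. ∎

In the rest of this appendix, $C$ depends only on $p$, and "large $n$" is uniform in $m$ and $N$. Averages over upper half-circles are written
$$
\langle F\rangle_r=\frac1\pi\int_0^\pi F(r\cos\theta,r\sin\theta)\,d\theta .
$$
The next lemma builds a tilt that shifts the centroids of half-circles about its own center. Its effect on the centroids of half-circles about distant boundary points is negligible.

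**Lemma 2** (Tilts). *Let $\ell=20q$. There is a smooth function $\phi$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with the following property. For $0<u\le v$ there is a smooth function $T_{u,v}$ on $\mathbb R^2$, odd in $z_1$ and vanishing outside $\{z_2>0,\ |z|<v\}$, such that for all $r>0$:*

1. *$\|T_{u,v}\|_\infty\le C/u$ and $\|T_{u,v}\|_2^2\le C\log(v/u)$;*
2. *$\langle z_1T_{u,v}\rangle_r=\phi(r/v)-\phi(r/u)$;*
3. *$|\langle z_1T_{u,v}(z_1-d,z_2)\rangle_r|\le C(v/|d|)^\ell$ whenever $|d|\ge4v$.*

*Proof.* The function
$$
\Theta=\partial_2^{2\ell}\big(z_1/|z|^2\big)=(-1)^\ell(2\ell)!\,\mathrm{Re}\,(z_1+iz_2)^{-2\ell-1}
$$
is odd in $z_1$ and is nonzero almost everywhere. Take a smooth nonzero $\chi\ge0$, even in $z_1$, with compact support in $\{z_2>0,\ 1/2<|z|<1\}$. Set $\Psi=\pi\,\partial_2^{2\ell}(\chi\Theta)/\int\chi\Theta^2$. Integration by parts gives $\int\Psi\,z_1|z|^{-2}\,dz=\pi$.

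Consequently $k(r)=\langle z_1\Psi\rangle_r$ is supported in $(1/2,1)$ and satisfies $\int_0^\infty k(r)\,dr/r=1$. Define
$$
\phi(r)=\int_r^\infty k(t)\,\frac{dt}{t},\qquad T_{u,v}(z)=\int_u^v\Psi(z/h)\,\frac{dh}{h^2}.
$$
Then $\langle z_1T_{u,v}\rangle_r=\int_u^vk(r/h)\,dh/h$, which is (2).

The supremum bound in (1) is immediate. Only $h\in(|z|,2|z|)$ contributes to $T_{u,v}(z)$, so the Cauchy–Schwarz inequality gives $T_{u,v}(z)^2\le\log2\int_u^v\Psi(z/h)^2h^{-3}\,dh$. Integrating over $z$ completes (1).

For (3), by symmetry let $d>0$. Fix $h\le v$ and put $F(z)=\Psi((z_1-d)/h,z_2/h)$. This function is supported in the first quadrant. It vanishes on the half-circle unless $r\ge3d/4$, in which case $h/r\le1/3$. On the quarter-circle, $z_1\,d\theta=dz_2$. Substituting $z_2=hy$ gives $\langle z_1F\rangle_r=(h/\pi)\,I_A(h/r)$, where $A=(r-d)/h$ and
$$
I_A(t)=\int_0^1\Psi\Big(A-\frac{ty^2}{1+\sqrt{1-t^2y^2}},\ y\Big)\,dy .
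$$
The derivatives of $I_A$ on $[0,1/3]$ are bounded uniformly in $A$.

The shift inside $\Psi$ is a power series in the monomials $t^{2j-1}y^{2j}$, $j\ge1$. Hence $I_A^{(i)}(0)$ is a linear combination of integrals $\int y^{j'}\partial_1^{j}\Psi(A,y)\,dy$ with $j'\le2i$. These vanish for $i<\ell$, because $\Psi$ is a $2\ell$-th derivative in $y$ of a compactly supported function. Taylor's theorem gives $|\langle z_1F\rangle_r|\le Ch(h/d)^\ell$. Integrating against $dh/h^2$ proves (3). ∎

**The family.** Use the fixed geometry of Theorem 1. Let $P[f,\eta]$ be the law in which $X$ has density $f$ and, given $X$, the outcomes $Y(0),Y(1)$ are independent Bernoulli variables with means $1/2$ and $\eta(X)$. For a small constant $\kappa\in(0,1)$, set
$$
r_0=\frac{h_0}{24},\quad r_1=\frac{h_1}{24},\quad r_2=\frac{\varepsilon^{1/q}}8,\qquad \gamma=\kappa g,\quad\rho=\kappa h_1,\quad\Delta=\gamma\rho=\kappa^2\varepsilon .
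$$
Constants $C$ do not depend on $\kappa$. Lemma 1 gives $r_0\le r_1\le r_2\le w/4$. For large $n$ we also have $r_2\le n^{-1/(5q)}$ and $\sqrt{r_2}\ge4r_2$.

The query points are $x_j=(\xi_j,0)$, with $\xi_j=j\sqrt{r_2}$ for $1\le j\le M=\lfloor1/(4\sqrt{r_2})\rfloor$. Thus $M\ge1/(8\sqrt{r_2})\ge n^{1/(10q)}/8$. Define outer tilts, inner tilts and densities by
$$
G_j=\rho\,T_{r_1,r_2}(\cdot-x_j),\qquad H_j=16\Delta\,T_{r_0,r_1}(\cdot-x_j),
$$
$$
f_0=\frac1{36}\Big(1+\sum_{k=1}^M(G_k+H_k)\Big),\qquad f_j=f_0-\frac{H_j}{36}.
$$
With $r=|z-x_j|$, define
$$
\eta_0=\frac12+\frac{z_1}{16},\qquad \eta_j=\eta_0+\Delta\phi(r/r_2)-\gamma(z_1-\xi_j)\phi(2r/w),\qquad\tilde\eta_j=\eta_0+\Delta\phi(r/r_0).
$$
The hypotheses are $P_j=P[f_j,\eta_j]$ for $0\le j\le M$. The surrogates are $Q_j=P[f_0,\tilde\eta_j]$ for $1\le j\le M$.

**Lemma 3** (Hard family). *For small $\kappa$ and large $n$, every $f_j$ is a density with values in $[1/72,1/18]$, and every $\eta_j$ and $\tilde\eta_j$ has values in $[1/4,3/4]$ on $\mathcal X$. Moreover, for $1\le j\le M$:*

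1. *$P_0,P_j\in\mathcal P_{12}(p,\nu,L)$ for all $\nu\ge2$ and $L\ge L_1(p)$;*
2. *$\tau_{P_j}(x_j)=\tau_{P_0}(x_j)+\Delta$;*
3. *the laws of $(Y,D_{x_j}(X))$ under $P_j$ and $Q_j$ are within total variation distance $Cn^{-2}$;*
4. *$N\|f_j-f_0\|_2^2+n\|\tilde\eta_j-\eta_0\|_2^2\le C\kappa^2\log n$ and $m\|\eta_j-\eta_0\|_2^2\le C\kappa^2\log m$.*

*Proof.* Each tilt integrates to zero by oddness, and tilts at different query points have disjoint supports. Also $|G_j|+|H_j|\le C(\rho/r_1+\Delta/r_0)\le C\kappa$. The partial derivatives of $\eta_j-\eta_0$ of order $i\le q$ are bounded by $C(\Delta r_2^{-i}+\gamma w^{1-i})\le C\kappa$, and $|\tilde\eta_j-\eta_0|\le C\kappa^2$. For small $\kappa$, this gives the stated ranges and bounds all partials of $\eta_j$ up to order $q$ by one.

*Parts 1 and 2.* Conditions (C1)–(C4) now hold for large $L$. At every $x\in\mathcal B$, each arm contains an open quarter-disc of radius one with vertex $x$. This gives (C5) and the first half of (C6). It also bounds the integral in the second half of (C6) below by a positive absolute constant times $\int_0^1\pi(\pm u)^2u\,du$, which is bounded below in terms of $p$. Part 2 follows from $\phi(0)=1$.

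*Part 3.* Center the half-circles at $x_j$. The laws of $(Y,X)$ under $P_j$ and $Q_j$ agree outside the upper half-disc of radius $w/2$, which lies in $\mathcal A_1$. For $0<r<w/2$, the pair $(Y,D_{x_j}(X))$ has density $\pi r\langle\eta f\rangle_r$ at $(1,r)$ and $\pi r\langle(1-\eta)f\rangle_r$ at $(0,r)$. Oddness of $H_j$ gives $\langle f_j\rangle_r=\langle f_0\rangle_r$. It therefore suffices to bound
$$
36\langle\eta_jf_j-\tilde\eta_jf_0\rangle_r=\big\langle(\eta_j-\tilde\eta_j)(1+G_j+O_j)\big\rangle_r-\langle\tilde\eta_jH_j\rangle_r ,
$$
where $O_j=\sum_{k\ne j}(G_k+H_k)$.

Write $\phi_i=\phi(r/r_i)$. For $r\le r_2$ we have $O_j=0$ and $\phi(2r/w)=1$. By oddness and Lemma 2(2), the last display equals
$$
\Delta(\phi_2-\phi_0)-\gamma\rho(\phi_2-\phi_1)-\Delta(\phi_1-\phi_0)-\gamma\phi(2r/w)\big\langle(z_1-\xi_j)O_j\big\rangle_r .
$$
The first three terms cancel because $\gamma\rho=\Delta$. A half-circle about $x_j$ meets at most two of the other discs $B(x_k,r_2)$. Lemma 2(3), with $|d|\ge\sqrt{r_2}$, bounds the last term by $Cr_2^{\ell/2}\le Cn^{-2}$.

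*Part 4.* Lemma 1 and Lemma 2(1) give
$$
\begin{aligned}
N\|f_j-f_0\|_2^2&\le CN\Delta^2\log(h_1/h_0)\le C\kappa^4Ns^2=C\kappa^4\log n,\\
n\|\tilde\eta_j-\eta_0\|_2^2&\le Cn\Delta^2h_0^2=C\kappa^4\log n,\\
m\|\eta_j-\eta_0\|_2^2&\le Cm(\Delta^2r_2^2+\gamma^2w^4)\le C\kappa^2mw^{2q+2}=C\kappa^2\log m .\qquad∎
\end{aligned}
$$

## B Maximal Inequality and Pilot Fit

In this appendix, $C$ depends only on $(p,L)$. Fix an arm $t$, and write $\mu=\mu_t$ and $r=|z-x|$. Let $[y]_B$ denote $y$ clipped to $[-B,B]$. By (C3),
$$
\mathbb E[Y^2\mid X]\le C,\qquad\mathbb E\big[\,|Y-[Y]_B|\ \big|\ X\big]\le C/B.\tag{B.1}
$$
The symbol $\mathbb E_k$ denotes an average over the first $k$ units.

**Lemma 4** (Uniform deviation). *Let $J\ge3$. Suppose that measurable functions $F_x$, $x\in\mathcal B$, satisfy $|F_x|\le U$, $\mathbb EF_x^2\le V^2$ and $|F_x-F_{x'}|\le CJ^2|x-x'|$. Then, with probability at least $1-1/J$,*
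$$
\sup_{x\in\mathcal B}|(\mathbb E_k-\mathbb E)F_x|\le C\Big(V\sqrt{\frac{\log J}{k}}+U\frac{\log J}{k}+\frac1J\Big).
$$

*Proof.* The set $\mathcal B\subset[-L,L]^2$ has a $J^{-3}$-net with at most $CJ^6$ points. Apply Bernstein's inequality at each net point and take a union bound. Passing from the net to $\mathcal B$ costs at most $C/J$. ∎

The pilot is a local polynomial fit to the $m$ geocoded outcomes. Put
$$
K_x(z)=w^{-2}(1-r/w)_+\mathbf 1_{\mathcal A_t}(z),\qquad v_x(z)=\big(((z-x)/w)^\alpha\big)_{|\alpha|\le p},
$$
$$
\hat S_x=\mathbb E_m[K_xv_xv_x^\top],\qquad\hat\beta(x)=\hat S_x^{-1}\,\mathbb E_m\big[K_xv_x[Y]_{w^{-q}}\big],
$$
with $\hat\beta(x)=0$ if $\hat S_x$ is singular. Discard the intercept and define
$$
\hat\pi_x(z)=\sum_{1\le|\alpha|\le p}\big[w^{-|\alpha|}\hat\beta_\alpha(x)\big]_L\,(z-x)^\alpha .
$$

**Lemma 5** (Pilot). *There is a random variable $\Gamma$ with $\mathbb E\Gamma\le Cg$ such that*
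$$
|\mu(z)-\mu(x)-\hat\pi_x(z)|\le\Gamma r\qquad\text{for all }x\in\mathcal B,\ z\in\mathcal X\text{ with }r\le6w .
$$

*Proof.* Because the coefficients are clipped, the inequality always holds with $\Gamma=C$. This proves the lemma for bounded $m$. We may therefore assume that $m$ is large, and in particular that $w\le1/L$.

Let $S_x=\mathbb E[K_xv_xv_x^\top]$. A nonzero polynomial vanishes on a null set, and the unit sphere of coefficient vectors is compact. Hence there is $c_0>0$ with the following property: every bivariate polynomial of degree at most $p$ with unit coefficient vector exceeds $c_0$ in modulus on the unit disc, outside a set of area at most $1/(8L)$. By (C5), the set $\mathcal A_t\cap B(x,w/2)$ has area at least $1/(4L)$ after rescaling by $1/w$. Therefore $\lambda_{\min}(S_x)\ge c_0^2/(16L^2)$.

Put $\beta_\alpha(x)=w^{|\alpha|}\partial^\alpha\mu(x)/\alpha!$. Since $\mathcal X$ is convex, the Taylor remainder of $\mu$ at $x$ is at most $Cr^q$. Together with (B.1), this gives
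$$
\mathbb E\big[K_xv_x[Y]_{w^{-q}}\big]=S_x\beta(x)+O(w^q).
$$

Apply Lemma 4 to each entry of $K_xv_xv_x^\top$ and $K_xv_x[Y]_{w^{-q}}$, with $k=J=m$, $V=C/w$ and $U=Cw^{-q-2}$. The Lipschitz constants are at most $Cw^{-q-3}\le Cm$. Since $\log m/m=w^{2q+2}$, all deviations are at most $Cw^q$ with probability at least $1-C/m$.

On that event, $\hat S_x^{-1}$ is uniformly bounded and $\sup_x|\hat\beta(x)-\beta(x)|\le Cw^q$. Clipping cannot increase a coefficient error. So, for $r\le6w$,
$$
|\mu(z)-\mu(x)-\hat\pi_x(z)|\le C\sum_{i=1}^qw^{q-i}r^i\le Cgr .
$$
Take $\Gamma=Cg$ on that event and $\Gamma=C$ elsewhere, and use $1/m\le g$. ∎

## C Proofs of the Main Results

*Proof of Theorem 1.*

**Step 1: surrogate experiments.** Let $\mathbf P_j$ be the law, under $P_j$, of $(Y_i,X_i)_{i\le n}$ and the $N-m$ extra locations. Let $\mathbf Q_j$ be the same law, except that the units $m<i\le n$ are drawn from $Q_j$. Those units enter $\mathcal D(x_j)$ only through $(Y_i,D_{x_j}(X_i))$. By Lemma 3(3), the laws of $\mathcal D(x_j)$ under $\mathbf P_j$ and $\mathbf Q_j$ are within total variation distance $C/n$.

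**Step 2: the surrogate mixture is close to $\mathbf P_0$.** For one observation $(Y,X)$, consider the likelihood ratios of $P[f,\eta]$ and $P[f',\eta']$ with respect to $P_0$. The $P_0$-expectation of their product is
$$
\int\frac{ff'}{f_0}\Big\{1+\mathbf 1_{\mathcal A_1}\frac{(\eta-\eta_0)(\eta'-\eta_0)}{\eta_0(1-\eta_0)}\Big\}.
$$
For a location without an outcome, the factor in braces is absent. We have $\int f_j^2/f_0\le1+C\|f_j-f_0\|_2^2$. For $j\ne k$, disjointness of the supports gives $\int f_jf_k/f_0=1$ and $(\tilde\eta_j-\eta_0)(\tilde\eta_k-\eta_0)=0$.

Let $\Lambda_j=d\mathbf Q_j/d\mathbf P_0$. Multiply over observations, and apply the Cauchy–Schwarz inequality and Lemma 3(4). With $\zeta=C\kappa^2$, expectations under $\mathbf P_0$ satisfy
$$
\mathbb E\Lambda_j^2\le n^\zeta,\qquad\mathbb E\Lambda_j\Lambda_k\le m^\zeta\quad(j\ne k).
$$
If $|\xi_j-\xi_k|\ge w$, then also $(\eta_j-\eta_0)(\eta_k-\eta_0)=0$, so $\mathbb E\Lambda_j\Lambda_k=1$. For each $j$, at most $2w/\sqrt{r_2}\le16wM$ other indices are closer than this. Hence $\bar{\mathbf Q}=M^{-1}\sum_j\mathbf Q_j$ satisfies
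$$
\chi^2(\bar{\mathbf Q},\mathbf P_0)\le\frac{n^\zeta}{M}+16w(m^\zeta-1)\le8n^{\zeta-1/(10q)}+16\zeta\,w\,m^\zeta\log m .
$$
The quantity $w\,m^{1/(20q)}\log m$ is bounded over $m\ge3$. Fix $\kappa=\kappa(p)$ so small that Lemma 3 applies, $\zeta\le1/(20q)$, and the last term is at most $1/8$. For large $n$, the $\chi^2$ divergence is then at most $1/4$, and so is the total variation distance.

**Step 3: from testing to risk.** Let a rule have maximal risk $\mathcal R$ over $P_0,\dots,P_M$. Put
$$
A_j=\{|\hat\tau(x_j)-\tau_{P_0}(x_j)|\ge\Delta/2\},\qquad A=\bigcup_{j=1}^MA_j .
$$
Markov's inequality and Lemma 3(2) give $\mathbf P_0(A)\le2\mathcal R/\Delta$ and $\mathbf P_j(A_j)\ge1-2\mathcal R/\Delta$. The event $A_j$ depends only on $\mathcal D(x_j)$. Step 1 therefore gives $\mathbf Q_j(A)\ge1-2\mathcal R/\Delta-C/n$ for every $j$. By Step 2,
$$
1-\frac{4\mathcal R}{\Delta}-\frac Cn\le\bar{\mathbf Q}(A)-\mathbf P_0(A)\le\frac14 .
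$$
For large $n$, this yields $\mathcal R\ge\Delta/8=\kappa^2\varepsilon/8$. Lemma 1(1) completes the proof. ∎

*Proof of Theorem 2.*

**Step 1: the estimator.** Use the notation of Appendix B, and suppose first that $\varepsilon<a_n$. Define the inverse-square weight
$$
W_x(z)=\mathbf 1_{\mathcal A_t}(z)\big\{\max(r,h_0)^{-2}-(2h_1)^{-2}\big\}_+=\mathbf 1_{\mathcal A_t}(z)\int_{h_0}^{2h_1}2h^{-3}\mathbf 1\{r\le h\}\,dh .
$$
Almost surely no unit lies on $\mathcal B$, so $W_x(X_i)$ is determined by $D_x(X_i)$ for all $x\in\mathcal B$. Let $\tilde{\mathbb E}_N$ average over the $N$ disclosed locations, and set
$$
\hat\mu_t(x)=\left[\frac{\mathbb E_n\big[W_x[Y]_{1/\varepsilon}\big]-\tilde{\mathbb E}_N[W_x\hat\pi_x]}{\mathbb E_nW_x}\right]_L,\qquad\hat\tau=\hat\mu_1-\hat\mu_0 .
$$
The ratio is read as zero if its denominator vanishes.

**Step 2: moments of the weight.** Put $\lambda=\log(2h_1/h_0)\ge\log2$. For large $n$, Lemma 1(4) gives $2h_1\le\min\{6w,1/L\}$. The integral form of $W_x$, together with (C1) and (C5), gives $2\lambda/L^2\le\mathbb EW_x\le C\lambda$. We also have $W_x\le h_0^{-2}$ and $rW_x\le h_0^{-1}$. Integration in polar coordinates gives
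$$
\mathbb EW_x^2\le Ch_0^{-2},\qquad\mathbb E[r^2W_x^2]\le C\lambda,\qquad\mathbb E[rW_x]\le Ch_1 .
$$
The weight is $2h_0^{-3}$-Lipschitz in $x$. By Lemma 1(2), each function to which Lemma 4 is applied below is $Cn^2$-Lipschitz in $x$, so we take $J=n$. All the resulting bounds hold simultaneously, uniformly in $x$, with probability at least $1-C/n$.

**Step 3: error decomposition.** Lemma 4 gives $|(\mathbb E_n-\mathbb E)W_x|\le C\varepsilon$. Hence $\mathbb E_nW_x\ge\lambda/L^2$ for large $n$. The numerator of $\hat\mu_t(x)$, minus $\mu(x)\mathbb E_nW_x$, equals
$$
\begin{aligned}
&(\mathbb E_n-\mathbb E)\big[W_x([Y]_{1/\varepsilon}-\mu(x))\big]+\mathbb E\big[W_x([Y]_{1/\varepsilon}-Y)\big]\\
&\qquad+\mathbb E\big[W_x(\mu-\mu(x)-\hat\pi_x)\big]-(\tilde{\mathbb E}_N-\mathbb E)[W_x\hat\pi_x].
\end{aligned}
$$
Here $\mathbb E$ integrates over a fresh unit, with $\hat\pi_x$ held fixed. The four terms are bounded in modulus as follows.

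- By Lemma 4, the first is at most $C\{a_n^2/h_0+a_n^4/(\varepsilon h_0^2)+1/n\}\le C\varepsilon$.
- By (B.1), the second is at most $C\varepsilon\lambda$.
- By Lemma 5, the third is at most $C\Gamma h_1$.
- The coefficients of $\hat\pi_x$ are bounded by $L$, so the fourth is at most $L\sum_{1\le|\alpha|\le p}|(\tilde{\mathbb E}_N-\mathbb E)[W_x\,(X-x)^\alpha]|$. This step needs no independence between the pilot and the locations. By Lemma 4, the sum is at most $C(s\sqrt\lambda+s^2/h_0+1/n)$. The equality in Lemma 1(3) gives $s^2\le\varepsilon^2\lambda$, and $\varepsilon\le h_0$. The fourth term is therefore at most $C\varepsilon\lambda$.

Thus $\sup_x|\hat\mu_t(x)-\mu(x)|\le C(\varepsilon+\Gamma h_1)$ with probability at least $1-C/n$. On the complementary event, the error is at most $2L$. Since $h_1\mathbb E\Gamma\le Cgh_1=C\varepsilon$, the outer expected loss is at most $C\varepsilon$.

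**Step 4: the case $\varepsilon=a_n$.** Use the same estimator with $h_0=h_1=a_n$ and $\hat\pi_x=0$. The bounds on the denominator and on the first two terms are unchanged. The third term is at most $L\,\mathbb E[rW_x]\le Ca_n$, and the fourth vanishes. This rule uses no locations, so it also proves $R(n,0,0)\le Ca_n$.

Summing over the two arms and applying Lemma 1(1) completes the proof. ∎

*Proof of Corollary 1.* By the two theorems and Lemma 1, $R(n,m,N)\asymp\varepsilon$. For $0<\delta<1$, the definition of $\varepsilon$ shows that $\varepsilon<\delta a_n$ if and only if
$$
\delta^2N\log(\delta^2/g)>\sqrt{n\log n}.
$$
This holds eventually for every $\delta$ exactly when $g\to0$ and $N\log(1/g)/\sqrt{n\log n}\to\infty$. Finally, $\log(1/g)\asymp\log m$ over $m\ge3$, because $q\ge2$. ∎

*Proof of Corollary 2.* For $N=m\ge m_1$ we have $\log m\asymp\log n$, and therefore
$$
s/b\asymp(m_2/m)^{(q+3)/(4q+4)} .
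$$
If $m\ge m_2$, then $s\le Cb$ and $\psi\asymp b$. If $m_1\le m\le m_2$, then
$$
b+\frac{s}{\sqrt{\log(e+s/b)}}\asymp\Big(\frac{\log n}{m\log(e\,m_2/m)}\Big)^{1/2}.
$$
The right side is nonincreasing in $m$ on this range. It has order $a_n$ at $m=\lceil m_1\rceil$, since $(q+1)/(q+3)>1/2$. Taking the minimum with $a_n$ therefore changes it by at most a constant factor.

For $m\le m_1$, the risk lies between $R(n,\lceil m_1\rceil,\lceil m_1\rceil)$ and $R(n,0,0)$, and both have order $a_n$. ∎

# References

Cattaneo, M. D., R. Titiunik, and R. R. Yu (2026a). Estimation and inference in boundary discontinuity designs: Distance-based methods. *Journal of Econometrics* 256, 106266. arXiv:2510.26051.

Cattaneo, M. D., R. Titiunik, and R. R. Yu (2026b). Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670.

CausalSmith (2026). Uniform expected risk for distance-based boundary regression designs. Manuscript, August 25.

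Chen, X., H. Hong, and E. Tamer (2005). Measurement error models with auxiliary data. *Review of Economic Studies* 72, 343–366.

Delaigle, A., P. Hall, and H.-G. Müller (2007). Accelerated convergence for nonparametric regression with coarsened predictors. *Annals of Statistics* 35, 2639–2653.

Gu, Y., and D. Xia (2024). Local prediction-powered inference. arXiv:2409.18321.

Hahn, J., P. Todd, and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

Keele, L. J., and R. Titiunik (2015). Geographic boundaries as regression discontinuities. *Political Analysis* 23, 127–155.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association* 33, 101–116.

Risebrow, B. M., and T. B. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

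Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Sui, Y., J. Zhou, H. Zhou, and X. Dai (2026). Prediction-powered conditional inference. arXiv:2603.05575.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhou, L., and Y. Yang (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.
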